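\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{Minimax rates for moving-average L\'evy-driven processes:
an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the convergence rates, and of their minimax
optimality, for the Fourier estimators of the volatility, drift and jump
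intensity introduced by Belomestny, Orlova and Panov for moving-average
L\'evy processes. The upper bounds follow from one application of Markov's
inequality. The lower bounds follow from one pair of models, compared
through the joint law of the dependent observations.
\end{abstract}

\begin{keyword}
moving average \sep L\'evy processes \sep low-frequency estimation \sep
minimax rates
\end{keyword}

\end{frontmatter}

\section{Introduction}

A deterministic kernel $\K$ and a two-sided L\'evy process $L$ generate the
moving average
\begin{equation}\label{Zt}
Z_t=\int_{\R}\K(t-x)\,dL_x,\qquad t\in\R,
\end{equation}
where the integral is understood as in Rajput and Rosi\'nski \cite{RR}. We
are interested in recovering the characteristics of $L$ from $n$
observations of $Z$ on a grid of fixed mesh. When the increments of $L$
itself are observed, this problem has been studied by Neumann and Rei\ss{}
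\cite{NR}, Gugushvili \cite{Gug}, and Belomestny and Rei\ss{} \cite{BR},
among others. For moving averages, Belomestny, Panov and Woerner \cite{BPW}
estimate the L\'evy measure by means of the Mellin transform, and Karcher,
Roth, Spodarev and Walk \cite{KRSW} treat random fields.

Belomestny, Orlova and Panov \cite{BOP} found a family of kernels to which
the spectral method of \cite{BR} applies directly. Their main result gives
logarithmic rates for the estimators of the volatility, the drift and the
jump intensity, and their second theorem states that these rates are
optimal. (We always refer to the arXiv versions of \cite{BOP} and
\cite{BPW}.) The proof of the upper bounds in \cite{BOP} uses a uniform
deviation inequality for the empirical characteristic function and its
derivative, to be obtained by the techniques of \cite[Theorem~2]{BPW}. It
then linearises the error, bounds the remainder, and estimates four
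covariance integrals. The proof of the lower bounds is written for the
volatility and compares the one-dimensional marginal laws of $Z$ in
$\chi^2$-distance. Since the observations are in general dependent, a
further argument is needed to reach their joint law.

In this paper we prove both theorems under the assumptions of \cite{BOP}.
For the upper bounds, the deviation inequality, the linearisation and the
covariance integrals are all replaced by a bound on the mean of a single
random variable. For the lower bounds, we treat the three parameters at once
and work with the joint law, without any estimate of a density from below.
The estimators, the treatment of the bias and the idea of perturbing the
L\'evy density by a flat-top kernel are taken from \cite{BOP,BR}. The
simplification lies in the two observations made in Section~\ref{mainidea}.

The model is described in Section~\ref{setup}, and the estimators are
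recalled in Section~\ref{estproc}. Section~\ref{errorbounds} states the two
theorems, and Section~\ref{proofs} proves them. The Appendix contains a
lemma on Gaussian smoothing and the extension to the exponential kernel.

\section{Set-up}\label{setup}

Fix $\alpha\in(0,1)$ and $\Delta>0$. The kernel in \eqref{Zt} is
\begin{equation}\label{kernel}
\K(x)=(1-\alpha|x|)_+^{1/\alpha},
\end{equation}
and the data are $Z_\Delta,\dots,Z_{n\Delta}$. The process $L$ is the sum of
a drift $\gamma t$, a Brownian part $\sigma W_t$ and an independent compound
Poisson process. The latter has L\'evy density $\nu$ and intensity
$\lambda=\int\nu(x)\,dx<\infty$. With the convention
$\F[f](u)=\int e^{\ii ux}f(x)\,dx$, the characteristic exponent of $L$ is
\begin{equation}\label{LK}
\psi(u)=\ii\gamma u-\tfrac12\sigma^2u^2-\lambda+\F[\nu](u).
\end{equation}
For $s\in\N$ and $\sigma^\circ,R>0$, let $\T_s=\T_s(\sigma^\circ,R)$ be the
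class of triplets $(\gamma,\sigma,\nu)$ such that $\nu$ has $s$ weak
derivatives and
\[
0<\sigma<\sigma^\circ,\qquad \int x^2\nu(x)\,dx\le R,\qquad
\|\nu^{(s)}\|_\infty\le R .
\]
No bound is imposed on $\gamma$. Throughout the paper,
\[
v:=(\sigma^\circ)^2+R,\qquad M:=1+\frac{4}{\alpha\Delta}.
\]
Thus $|\psi''|\le v$ on the class $\T_s$, and an interval of length
$4/\alpha$ contains at most $M$ points of the grid $\Delta\mathbb Z$.

We use two basic properties of the stochastic integral \cite{RR}. Integrals
over disjoint sets are independent, and for real
$f\in L^1(\R)\cap L^2(\R)$,
\begin{equation}\label{cf}
\E\exp\Bigl(\ii\int f(x)\,dL_x\Bigr)=\exp\Bigl(\int\psi(f(x))\,dx\Bigr).
\end{equation}
In particular, $Z$ is stationary and
\[
\Phi(u):=\E e^{\ii uZ_0}=e^{\Psi(u)},\qquad
\Psi(u):=\int\psi(u\K(x))\,dx .
\]

\section{Main idea}\label{mainidea}

The substitution $z=u\K(x)$ gives
$u^\alpha\Psi(u)=2\int_0^u\psi(z)z^{\alpha-1}dz$ for $u>0$. Differentiating,
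we obtain the inversion formula of \cite{BOP}:
\begin{equation}\label{inversion}
\psi(u)=\tfrac12\bigl(\alpha\Psi(u)+u\Psi'(u)\bigr).
\end{equation}
The estimators are built by inserting the empirical characteristic function
$\Phi_n$ into this formula and integrating over an interval $[0,U_n]$.

Our first observation is that their random error is governed by the total
variation of the ratio $\Phi_n/\Phi$ on $[0,U_n]$. The ratio starts at $1$.
If its variation is small, then it has no zeros, and its logarithm has small
variation too. Since the variation is an integral, its mean is bounded
through pointwise variances, and no maximal inequality is needed.

Our second observation concerns two exponents $\psi$ that coincide on a long
interval. The corresponding characteristic functions of the whole sample
then coincide on a large cube in $\R^n$. Moreover, the sample contains an
additive Gaussian white noise whose variance does not depend on $n$. The
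density of this noise is close in $L^1$ to a function with spectrum in the
cube, and convolution with such a function erases the difference between the
two models.

\section{Estimation procedure}\label{estproc}

We recall the estimators of \cite[Section~4]{BOP} in a notation that covers
the three parameters simultaneously.

\medskip
\textbf{Step 1: estimation of $\psi$.} Up to the first positive zero of
$\Phi_n(u)=n^{-1}\sum_{j=1}^ne^{\ii uZ_{j\Delta}}$, put
\begin{equation}\label{psin}
\Psi_n(u)=\int_0^u\frac{\Phi_n'(z)}{\Phi_n(z)}\,dz,\qquad
\psi_n(u)=\tfrac12\bigl(\alpha\Psi_n(u)+u\Psi_n'(u)\bigr).
\end{equation}
Thus $\Psi_n$ is the continuous logarithm of $\Phi_n$ with $\Psi_n(0)=0$.

\medskip
\textbf{Step 2: estimation of $\lambda$, $\gamma$ and $\sigma^2$.} Write
\[
(\theta_1,\theta_2,\theta_3)=(\lambda,\gamma,\sigma^2),\qquad
\Pi_1=\Pi_3=\Re,\quad \Pi_2=\Im .
\]
Let $w_1,w_2,w_3$ be bounded real functions, supported in $[\eps,1]$ for some
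$\eps>0$, such that
\begin{equation}\label{moments}
\begin{gathered}
\int w_1(u)\,du=-1,\qquad \int u^2w_1(u)\,du=0,\qquad \int uw_2(u)\,du=1,\\
\int w_3(u)\,du=0,\qquad \int u^2w_3(u)\,du=-2 .
\end{gathered}
\end{equation}
Given a cut-off $U_n>0$, define
\begin{equation}\label{est}
\theta_{k,n}=\Pi_k\int_0^{U_n}U_n^{-k}\,w_k(u/U_n)\,\psi_n(u)\,du,
\qquad k=1,2,3 .
\end{equation}
If $\Phi_n$ has a zero in $[0,U_n]$, the estimators may be given any value.
The weighted least squares estimators $\lambda_n,\gamma_n,\sigma_n^2$ of
\cite{BOP} are of the form \eqref{est}. The weights are denoted there by
$w^1_\lambda,w^1_\gamma,w^1_\sigma$.

\section{Error bounds}\label{errorbounds}

\begin{theorem}\label{thm1}
Suppose that $G_k:=\F[w_k(u)/u^s]$ belongs to $L^1(\R)$ for $k=1,2,3$. Let
$U_n=\sqrt{\kappa\log n}$ with $0<\kappa<1/((\sigma^\circ)^2+R)$. Then, for
$k=1,2,3$ and every $A>A_k:=2\|w_k\|_\infty+R\|G_k\|_{L^1}$,
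\[
\lim_{n\to\infty}\ \sup_{(\gamma,\sigma,\nu)\in\T_s}
\P\bigl\{|\theta_{k,n}-\theta_k|\ge A\,U_n^{-(s+k)}\bigr\}=0 .
\]
\end{theorem}

The rates for $\lambda$, $\gamma$ and $\sigma^2$ are therefore
$U_n^{-(s+1)}$, $U_n^{-(s+2)}$ and $U_n^{-(s+3)}$. This contains
\cite[Theorem~1]{BOP}, where a further limit $A\to\infty$ is taken. The next
result contains \cite[Theorem~2]{BOP}, where the lower limits are asserted to
be positive.

\begin{theorem}\label{thm2}
There is a constant $A=A(s,\sigma^\circ,R,\alpha,\Delta)>0$ such that, for
$k=1,2,3$,
\[
\liminf_{n\to\infty}\ \inf_{\breve\theta_n}\
\sup_{(\gamma,\sigma,\nu)\in\T_s}
\P\bigl\{|\breve\theta_n-\theta_k|\ge A(\log n)^{-(s+k)/2}\bigr\}
\ge\frac12 .
\]
Here $\breve\theta_n$ ranges over all measurable functions of
$Z_\Delta,\dots,Z_{n\Delta}$.
\end{theorem}

Both theorems also hold for the limiting kernel $e^{-|x|}$; see
Remark~\ref{rem1} in the Appendix.

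\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{thm1}}

Write $U=U_n$ and put
\[
r(u):=\frac{\Phi_n(u)}{\Phi(u)},\qquad V_n:=\int_0^U|r'(u)|\,du .
\]

\textbf{1.} We first bound $\E V_n$. Since $|\psi''|\le v$ and
$\int\K^2=2/(2+\alpha)\le1$, we have $|\Psi''|\le v$. Together with
$\Psi(0)=0$ and $\Psi'(0)=\ii\E Z_0$, this gives
\[
\Var Z_0\le v,\qquad |\Psi'(u)-\ii\E Z_0|\le v|u|,\qquad
|\Phi(u)|\ge e^{-vu^2/2}.
\]
Now
\[
r'(u)=\frac{1}{n\Phi(u)}\sum_{j=1}^n
\bigl(\ii Z_{j\Delta}-\Psi'(u)\bigr)e^{\ii uZ_{j\Delta}} .
\]
Each summand has mean $\Phi'(u)-\Psi'(u)\Phi(u)=0$, and its second absolute
moment is $\Var Z_0+|\Psi'(u)-\ii\E Z_0|^2\le v(1+vu^2)$. The summands with
indices $j$ and $l$ are independent when $|j-l|\Delta>2/\alpha$. Applying the
Cauchy--Schwarz inequality to the remaining pairs, of which there are at most
$Mn$, we get
\begin{equation}\label{var}
\E|r'(u)|^2\le\frac{Mv}{n}\,(1+vu^2)\,e^{vu^2}.
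\end{equation}
As $e^{vU^2}=n^{\kappa v}$ and $\kappa v<1$, Markov's inequality yields
\begin{equation}\label{markov}
\P\{V_n>U^{-s-1}\}\le U^{s+1}\E V_n
\le U^{s+2}\sqrt{Mv(1+vU^2)}\;n^{-(1-\kappa v)/2}\to0
\end{equation}
uniformly over $\T_s$.

\medskip
\textbf{2.} Let $n$ be so large that $U^{-s-1}\le1/2$, and suppose that
$V_n\le U^{-s-1}$. Since $r(0)=1$, we have $|r|\ge1/2$ on $[0,U]$, so
$\Phi_n$ has no zero there. The function $\ell:=\Psi_n-\Psi$ satisfies
$\ell(0)=0$ and $\ell'=r'/r$. Hence
\[
\sup_{[0,U]}|\ell|\le\int_0^U|\ell'(u)|\,du\le2V_n .
\]
By \eqref{inversion} and \eqref{psin},
$\psi_n-\psi=(\alpha\ell+u\ell')/2$, and therefore
\begin{equation}\label{stoch}
\int_0^U|\psi_n(u)-\psi(u)|\,du\le(\alpha+1)UV_n\le2U^{-s}.
\end{equation}

\textbf{3.} The bias is treated as in \cite{BR,BOP}. The function
$H(x):=G_k(Ux)$ is integrable, all its derivatives are bounded, and
\[
H^{(s)}(x)=\ii^sU^{s-1}\int_0^U e^{\ii ux}w_k(u/U)\,du .
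\]
Fubini's theorem and integration by parts give
\begin{equation}\label{bias}
\begin{split}
\Bigl|\int_0^Uw_k(u/U)\F[\nu](u)\,du\Bigr|
&=U^{1-s}\Bigl|\int H^{(s)}\nu\,dx\Bigr|\\
&=U^{1-s}\Bigl|\int H\nu^{(s)}dx\Bigr|\le R\|G_k\|_{L^1}U^{-s}.
\end{split}
\end{equation}
To justify the integration by parts, apply the definition of the weak
derivative to the test function $H(x)\chi(x/N)$, where
$\chi\in C_c^\infty(\R)$ equals $1$ near $0$. Then let $N\to\infty$, using
dominated convergence with $\nu\in L^1$ and $H\nu^{(s)}\in L^1$.

\medskip
\textbf{4.} By \eqref{moments}, the functional in \eqref{est} maps the
polynomial $\ii\gamma u-\sigma^2u^2/2-\lambda$ to $\theta_k$. So \eqref{LK}
gives
\[
\theta_{k,n}-\theta_k=U^{-k}\,\Pi_k\int_0^Uw_k(u/U)
\bigl(\psi_n(u)-\psi(u)+\F[\nu](u)\bigr)\,du .
\]
On the event $\{V_n\le U^{-s-1}\}$, the bounds \eqref{stoch} and
\eqref{bias} show that $|\theta_{k,n}-\theta_k|\le A_kU^{-(s+k)}$. The
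theorem now follows from \eqref{markov}.\qed

\subsection{Proof of Theorem~\ref{thm2}}

\textbf{1.} We construct two triplets in $\T_s$ that differ in all three
parameters. Take a real even $\chi\in C_c^\infty(\R)$ with $\chi=1$ on
$[-1,1]$, and define the Schwartz function $g$ by
\[
\F[g](u)=(1+\ii u+u^2/2)\chi(u).
\]
It is real, because the right-hand side takes conjugate values at $\pm u$.
Put $\gamma_0=0$, $\sigma_0=\sigma^\circ/2$ and $\nu_0(x)=c_0(1+x^2)^{-2}$.
Choose first $c_0>0$ and then $\eta\in(0,\sigma_0^2]$ so small that
\[
\int x^2\nu_0\,dx\le\frac R2,\qquad \|\nu_0^{(s)}\|_\infty\le\frac R2,\qquad
\eta|g|\le\nu_0,\qquad \eta\|g^{(s)}\|_\infty\le\frac R2 .
\]
For $h\in(0,1]$, let
\[
\gamma_1=-\eta h^{s+2},\qquad \sigma_1^2=\sigma_0^2+\eta h^{s+3},\qquad
\nu_1(x)=\nu_0(x)+\eta h^sg(x/h).
\]
Then $|\nu_1(x)-\nu_0(x)|\le\nu_0(x/h)\le\nu_0(x)$, so $0\le\nu_1\le2\nu_0$.
Also $\|\nu_1^{(s)}\|_\infty\le R$ and
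$\sigma_1^2\le2\sigma_0^2<(\sigma^\circ)^2$. Hence both triplets lie in
$\T_s$. For $|u|\le1/h$ we have
\[
\F[\nu_1-\nu_0](u)=\eta h^{s+1}(1+\ii hu+h^2u^2/2),
\]
and in particular the intensities differ by $\eta h^{s+1}$. Let
$\psi^{[m]}$ and $\theta_k^{[m]}$ denote the exponent and the parameters of
model $m\in\{0,1\}$. By \eqref{LK},
\begin{equation}\label{pair}
\psi^{[0]}=\psi^{[1]}\ \text{ on }[-1/h,1/h],\qquad
|\theta_k^{[1]}-\theta_k^{[0]}|=\eta h^{s+k},\quad k=1,2,3 .
\end{equation}

\textbf{2.} Let $P_m$ be the law of $(Z_\Delta,\dots,Z_{n\Delta})$ in model
$m$. For $u\in\R^n$ put $f_u(x)=\sum_{j=1}^nu_j\K(j\Delta-x)$. By
\eqref{cf}, the characteristic function of $P_m$ is
$\exp\int\psi^{[m]}(f_u(x))\,dx$. Since
\begin{equation}\label{fu}
\|f_u\|_\infty\le M\max_j|u_j|,
\end{equation}
it follows from \eqref{pair} that the two characteristic functions agree on
the cube $[-T,T]^n$, where $T:=1/(Mh)$.

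\medskip
\textbf{3.} Next we split off a white noise. On $(0,1/\alpha)$, the function
$\K''$ is positive and integrable, and $\K(1/\alpha)=\K'(1/\alpha)=0$. Two
integrations by parts, as in P\'olya's criterion, give
\[
\F[\K](\omega)=\frac{2}{\omega^2}\int_0^{1/\alpha}
(1-\cos\omega x)\K''(x)\,dx>0,\qquad \omega\ne0 .
\]
As $\F[\K](0)>0$ too, the constant
$c:=\Delta^{-1}\min_{|\omega|\le\pi/\Delta}|\F[\K](\omega)|^2$ is positive.
By Plancherel's identity,
\[
\int f_u^2\,dx\ge\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}
|\F[\K](\omega)|^2\Bigl|\sum_{j=1}^nu_je^{\ii j\Delta\omega}\Bigr|^2d\omega
\ge c|u|^2 .
\]
The Brownian part of $L$ contributes to the sample a centred Gaussian vector,
independent of the rest, with covariance form $\sigma_m^2\int f_u^2\,dx$.
This form is at least $\tau^2|u|^2$, where $\tau^2:=c\sigma_0^2$.
Consequently,
\[
P_m=Q_m*N(0,\tau^2I_n),\qquad m=0,1,
\]
for some probability measures $Q_0,Q_1$ on $\R^n$. The Gaussian
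characteristic function has no zeros, so the characteristic functions of
$Q_0$ and $Q_1$ also agree on $[-T,T]^n$.

\medskip
\textbf{4.} Take $h=\tau/(2M\sqrt{\log n})$, which is at most $1$ for large
$n$. Then $\tau^2T^2/4=\log n$, and Lemma~\ref{lem1} gives
\[
\sup_B|P_0(B)-P_1(B)|\le2\sqrt{2/n}.
\]
We finish with Le Cam's two-point argument (see \cite[Chapter~2]{Tsyb}).
Given $k$ and an estimator $\breve\theta_n$, let
$B_m=\{|\breve\theta_n-\theta_k^{[m]}|\ge\eta h^{s+k}/2\}$. By
\eqref{pair}, the events $B_0$ and $B_1$ cover the sample space, so
\[
P_0(B_0)+P_1(B_1)\ge P_0(B_0)+1-P_1(B_0)\ge1-2\sqrt{2/n}.
\]
One of the two probabilities on the left is thus at least
$1/2-\sqrt{2/n}$. This proves the theorem with
$A=\frac\eta2\min_{1\le k\le3}(\tau/(2M))^{s+k}$.\qed

\section*{Appendix. Some auxiliary results}

Distances between Gaussian mixtures are often bounded first in $L^2$ and then
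in $L^1$ with the help of tail estimates; see, e.g., \cite{RV}. In the
following lemma we avoid tail conditions by truncating the spectrum of the
\emph{square root} of the Gaussian density. Its two ingredients are
classical: squaring a band-limited function, as in the construction of
Fej\'er's kernel, and the inequality that bounds total variation by Hellinger
distance.

\begin{lem}\label{lem1}
Let $Q_0,Q_1$ be probability measures on $\R^n$ whose characteristic
functions agree on $[-T,T]^n$, and let $p$ be the density of
$N(0,\tau^2I_n)$. Then
\[
\tfrac12\|Q_0*p-Q_1*p\|_{L^1}\le2\sqrt{2n}\,e^{-\tau^2T^2/4}.
\]
\end{lem}

\begin{proof}
Let $a=\sqrt p$, and define $b\in L^2(\R^n)$ by
$\F[b]=\F[a]\,\mathbf 1_{[-T/2,T/2]^n}$. Then
$\|b\|_{L^2}\le\|a\|_{L^2}=1$. The function $(2\pi)^{-n}|\F[a]|^2$ is the
density of $N(0,I_n/(4\tau^2))$. So, for independent standard normal
variables $\xi_1,\dots,\xi_n$, Plancherel's identity gives
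\[
\|a-b\|_{L^2}^2=\P\bigl\{\max_j|\xi_j|>\tau T\bigr\}
\le2ne^{-\tau^2T^2/2}.
\]
The function $b^2$ is integrable, and its Fourier transform
$(2\pi)^{-n}\F[b]*\F[b]$ vanishes outside $[-T,T]^n$. Hence
$(Q_0-Q_1)*b^2=0$, and
\begin{align*}
\tfrac12\|(Q_0-Q_1)*p\|_{L^1}
&=\tfrac12\|(Q_0-Q_1)*(a^2-b^2)\|_{L^1}\le\|a^2-b^2\|_{L^1}\\
&\le\|a+b\|_{L^2}\|a-b\|_{L^2}\le2\sqrt{2n}\,e^{-\tau^2T^2/4}.\qedhere
\end{align*}
\end{proof}

\begin{rem}\label{rem1}
Theorems~\ref{thm1} and \ref{thm2} remain true for $\alpha=0$, that is, for
$\K(x)=e^{-|x|}$. Indeed, \eqref{inversion} still holds, $\int\K^2=1$, and
$\F[\K](\omega)=2/(1+\omega^2)>0$. Apart from the positivity of $\F[\K]$,
compact support was used only for \eqref{var} and \eqref{fu}. Redefine
\[
M:=2\sum_{j\in\mathbb Z}\rho(j\Delta),\qquad
\rho(t):=\int\K(x)\K(x-t)\,dx=(1+|t|)e^{-|t|}\le1 .
\]
Then \eqref{fu} holds because
$\sum_j\K(j\Delta-x)\le2\sum_{j\ge0}e^{-j\Delta}\le M$.

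For \eqref{var}, put $\zeta_t(u)=e^{\ii uZ_t-\Psi(u)}$, so that
$r=n^{-1}\sum_{j=1}^n\zeta_{j\Delta}$. By \eqref{cf},
$\E[\zeta_0(u)\zeta_t(y)]=e^{\Gamma(u,y)}$ with
\[
\Gamma(u,y)=\int\psi\bigl(u\K(x)+y\K(x-t)\bigr)\,dx-\Psi(u)-\Psi(y).
\]
This function vanishes on both axes, and its mixed derivative satisfies
$|\Gamma_{uy}|\le v\rho(t)$. Integrating, we get
$|\Gamma_u|\le v\rho(t)|y|$, $|\Gamma_y|\le v\rho(t)|u|$ and
$|\Gamma|\le v|uy|$. Since $\overline{\zeta_t'(u)}=-\zeta_t'(-u)$,
\[
\bigl|\E\bigl[\zeta_0'(u)\overline{\zeta_t'(u)}\,\bigr]\bigr|
=\bigl|(\Gamma_{uy}+\Gamma_u\Gamma_y)e^{\Gamma}\bigr|(u,-u)
\le v\rho(t)(1+vu^2)e^{vu^2}.
\]
Summation over $t\in\Delta\mathbb Z$ and stationarity give \eqref{var}.
\end{rem}

\end{document}
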